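# Global Optimality by Step–Size Selection in Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods are regarded as local methods, especially when every update must improve the policy. We show that the gradient direction imposes no such limit. For a generic smooth objective with bounded superlevel sets, and from almost every initial point, there is a finite sequence of positive step sizes with which plain gradient ascent improves at every update and lands exactly on a global maximum. The number of updates is polynomial in the dimension, the radius of the superlevel set and an inverse nondegeneracy constant. The step sizes turn the gradient, near a local maximum, toward any prescribed point. A randomized version converges to the global optimum without knowing where it is. For Gaussian policies closed under policy improvement, an explicit rule reaches global optimality in polynomially many improving updates, with no concavity or gradient–domination condition. Finally, for finite state spaces we remove the genericity assumption: REINFORCE with adaptive step and batch sizes finds a near–optimal Gaussian policy from polynomially many trajectories, while its iterates lose an arbitrarily small amount of performance.

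## 1 Introduction

A policy gradient update $\theta'=\theta+\alpha\nabla J(\theta)$ consists of a direction and a step size. Pirotta, Restelli and Bascetta [1] argued that the step size deserves a theory of its own. They chose it by maximizing a lower bound on the gain, which makes every update of a Gaussian policy an improvement. Later work extended the guarantee to other policies and to the choice of the batch size [2]. These methods are local, and they leave open how good a policy can be reached by improving steps along the gradient.

The global guarantees known to us require a landscape without substantially suboptimal local maxima. This holds for tabular softmax policies [3, 4] and for the linear–quadratic regulator [5]. For Gaussian policies it is usually assumed in the form of gradient domination [6]. Bhandari and Russo [7] derive it from two conditions: the policy class is closed under policy improvement, and the one–step improvement problem has no suboptimal stationary point. With continuous actions, the second condition already fails for a reward with two well–separated peaks. Remedies such as $k$–step gradients [8] change the direction of the update.

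In optimization, step–size schedules are known to accelerate gradient descent on convex problems [9]. Large steps can also leave local optima of specially structured functions [10, 11], with no guarantee of improvement at each step. On quadratic functions, a schedule acts as a polynomial in the Hessian [12], and reciprocal eigenvalues remove gradient components one at a time. Fletcher [13] arranges such steps in sweeps, and Jordan [14] studies linear iterations as systems controlled by their step sizes. Our local construction builds on these ideas. Saddle points are a further obstacle: constant steps avoid them almost surely [15], but may need exponential time to do so [16].

In this paper we prove that the step size alone suffices for global optimality. Section 3 shows that improving updates can aim the gradient at any point. It also bounds the number of updates, including those spent near saddles. Section 4 shows that the assumptions hold generically for Gaussian policies, and obtains global optimality without the second condition of [7]. Section 5 treats gradients estimated from trajectories. All proofs are in the supplementary material.

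## 2 Preliminaries

We consider a Markov decision process (MDP) with measurable state space $\mathcal S$, real actions, an arbitrary transition kernel, reward $\mathcal R$, discount factor $\gamma\in[0,1)$ and initial distribution $\mu$. As in [1], the policy $\pi_\theta$ draws $a\sim\mathcal N(\theta^\top\phi(s),\sigma^2)$, with $\theta\in\mathbb R^m$ and $\sigma$ fixed. Its performance is
$$J(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t),\qquad J^*=\sup_\theta J(\theta).$$

Let $V_\theta$ and $Q_\theta$ be the value functions, and let $d_\theta\ge(1-\gamma)\mu$ be the normalized discounted state distribution. The advantage of using the mean $x$ in state $s$ is
$$A_\theta(s,x)=\mathbb E_{z\sim\mathcal N(0,1)}Q_\theta(s,x+\sigma z)-V_\theta(s).$$
The performance difference lemma [17] states that
$$J(\theta')-J(\theta)=\frac1{1-\gamma}\int A_\theta\big(s,\theta'^\top\phi(s)\big)\,d_{\theta'}(\mathrm ds).\tag{1}$$

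Norms are Euclidean or operator norms, and $B_D$ is the closed ball of radius $D$ around the origin. In Sections 3 and 4, an *update* is $\theta\mapsto\theta+\alpha\nabla J(\theta)$ with a scalar $\alpha>0$. It is *improving* if it strictly increases $J$.

## 3 Step–Size Control Formulation

In this section $J:\mathbb R^m\to\mathbb R$ is any $C^2$ function with the following properties.

**Assumption 3.1.** There are $J_0\in\mathbb R$, $D\ge1$ and $\nu\in(0,1]$ such that:

- (a) $\Omega=\{J\ge J_0\}$ is nonempty and contained in $B_D$.
- (b) On $B_{D+1}$, $\|\nabla J\|\le1$, $\|\nabla^2J\|\le1$, and $\nabla^2J$ is 1–Lipschitz.
- (c) At each point of $\Omega$ with $\|\nabla J\|\le\nu$, the $m$ eigenvalues of $\nabla^2J$ are at distance at least $\nu$ from each other and from zero.

For smooth $J$, condition (b) is a normalization, since dividing $J$ by a constant only rescales the step sizes. Condition (c) is the strong Morse property of [18], together with simplicity of the spectrum. It allows exponentially many local maxima.

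### 3.1 Preparing the gradient

Near a local maximum, an update multiplies the $i$–th spectral component of the gradient by about $1-\alpha\lambda_i$. Step sizes can therefore reshape the gradient, provided that none of its components is negligible. Small steps do not ensure this, since they suppress some components much faster than others. The following rule does.

Fix an accuracy $\eta\in(0,1/2]$ and define
$$\kappa=\frac2\nu,\qquad K=(4\kappa D)^{10m},\qquad \omega_0=\eta K^{-4m-2},\qquad \rho_n=\omega_n^4,\qquad \rho_{n+1}=K\omega_n\rho_n .$$
Below, $g$ is the current gradient.

1. **Safe steps.** While $\|g\|>\rho_0$, update with $\alpha=1/2$. Then set $n=0$.
2. **Level $n$.** Round $\theta$ to the nearest point $\bar\theta\in\rho_n\mathbb Z^m$ and let $H=-\nabla^2J(\bar\theta)$. Let $\lambda_1>\dots>\lambda_m$ be its eigenvalues, of which $k$ are positive. Write vectors in an orthonormal eigenbasis. If $k=m$ and $|g_i|>\omega_n\rho_n$ for all $i$, stop and call $\theta$ *ready*.
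3. **Sweep.** Set $h=g$. For $j=1,\dots,k$: if $|h_j|>6\kappa(8\kappa)^{j-1}\omega_n\rho_n$, update with $\alpha=(1-\omega_n)/\lambda_j$ and replace $h$ by $(I-\alpha H)h$.
4. **Continue or escape.** If now $\|g\|\le\rho_{n+1}$, increase $n$ by one and go to 2. Otherwise *escape*: update with the power of two $\alpha$ for which $\alpha\|g\|\in(\frac1{8\kappa},\frac1{4\kappa}]$, and go to 1.

The Hessian is used only to compute scalars. Every displacement is along the true gradient.

At a fixed level, write $\rho,\omega$ for $\rho_n,\omega_n$. A *spectral step of index $j\le k$* is an update with $\alpha=(1-\xi)/\lambda_j$ and $|\xi|\le\omega$. We write $g_{<j}$ for $(g_1,\dots,g_{j-1})$, and similarly $g_{\le j}$.

**Lemma 3.1.** *Take at most $m$ spectral steps from a point $\theta\in\Omega$ with $\|\nabla J(\theta)\|\le\rho$. The path stays in the ball $\mathcal B$ of radius $K\rho$ around $\bar\theta$. The gradient stays within $K^2\rho^2$ of its prediction $\prod(I-\alpha H)\nabla J(\theta)$, the product being over the steps taken. A step of index $j$, taken where the gradient is $g$, gains at least*
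$$\alpha\left(\tfrac14g_j^2-\kappa\|g_{<j}\|^2\right).\tag{2}$$

Bound (2) certifies steps far longer than those allowed by worst–case curvature, once the stiffer components have been made small.

**Lemma 3.2.** *A sweep contains at most $m-1$ updates, all improving. An escape gains at least $1/(256\kappa^3)$.*

### 3.2 Aiming the gradient

Let $\theta$ be ready, with gradient $g$, and let $y\in B_{D+1}$ be a target. Put $\tau=\omega^3\rho$. To *aim at $y$* is to use, in order, the step sizes
$$\alpha_i=\frac{1-\xi_i}{\lambda_i},\quad \xi_i=\frac{\tau\,(y_i-\theta_i)}{g_i\prod_{j\ne i}(1-\lambda_i/\lambda_j)}\quad(i=1,\dots,m),\qquad \alpha_{m+1}=\frac1\tau.\tag{3}$$
Denote by $F(y)$ the point reached.

**Lemma 3.3.** *The first $m$ updates in (3) are improving and stay within $\eta$ of $\theta$. The map $y\mapsto F(y)-y$ is bounded by $\eta$ and is $\eta$–Lipschitz on $B_{D+1}$. Every point of $B_{D+1/2}$ equals $F(y)$ for some $y$.*

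It remains to show that a ready point is found quickly. Each passage to the next level shrinks the scale by about $\omega$, and hence the available volume by about $\omega^m$. A sweep has at most $m-1$ updates, so it can compress volume only by about $\omega^{m-1}$. Few initial points can therefore survive many sweeps.

**Theorem 3.4.** *Let Assumption 3.1 hold. From almost every $\theta_0\in\Omega$, the rule of Section 3.1 reaches a ready point after finitely many updates, all improving. If $\theta_0\in\Omega$ is random with density at most $\beta$, where $\beta\ge1$, then with probability at least $1-\delta$ the number of updates is*
$$O\!\left(\frac{m^2D^2}{\nu^6}\Big(\log\frac{2D}{\nu\eta}+\log\log\frac{3\beta}{\delta}\Big)\right),\tag{4}$$
*with an absolute implied constant.*

Together with Lemma 3.3, this determines what improving step sizes can achieve.

**Corollary 3.5.** *Under Assumption 3.1, from almost every $\theta_0\in\Omega$ there is a finite sequence of improving updates that ends exactly at a global maximizer. For random $\theta_0$ as above, its length obeys (4) with $\eta=1/2$.*

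The last $m+1$ step sizes in Corollary 3.5 depend on the maximizer. Randomization removes this dependence, at the price of the rate.

**Corollary 3.6.** *Under Assumption 3.1, repeat the following with $\eta=1/2$: reach a ready point, aim at a uniformly random $y\in B_{D+1}$, and keep the last update only if it is improving. For almost every $\theta_0\in\Omega$, the performance increases to $J^*$ with probability one.*

## 4 The Gaussian Policy Model

We allow any bounded reward together with a quadratic action cost. Nothing is assumed about the dynamics.

**Assumption 4.1.** The features satisfy $\|\phi(s)\|\le M_\phi$ and $\mathbb E_\mu[\phi\phi^\top]\succeq\lambda_\phi I$ with $\lambda_\phi>0$. The reward is $\mathcal R(s,a)=r(s,a)+r_1(s)a-ca^2$, where $c>0$ and $r,r_1$ are measurable and bounded by $R$ in absolute value.

We call $m,R,c,1/c,M_\phi,1/\lambda_\phi,\sigma,1/\sigma$ and $1/(1-\gamma)$ the *model constants*.

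**Lemma 4.1.** *Under Assumption 4.1, $J$ is $C^\infty$. On $B_{D+1}$ its first three derivatives are bounded by a number $L\ge1$ that is polynomial in $D$ and the model constants. Moreover,*
$$J(\theta)\le\frac{R+R^2/(2c)}{1-\gamma}-\frac{c\lambda_\phi}2\|\theta\|^2 .$$

Thus $J/L$ satisfies conditions (a) and (b). Condition (c) is generic.

**Theorem 4.2.** *Take any MDP satisfying Assumption 4.1, and add $a\,v^\top\phi(s)+\phi(s)^\top U\phi(s)$ to its reward. For almost every $(v,U)\in\mathbb R^m\times\mathbb R^{m\times m}$ and almost every invertible $W$, the following holds when the policy class is parameterized by the features $W^\top\phi$. For every $J_0<J^*$ there are $D,L,\nu$ for which $J/L$ satisfies Assumption 3.1.*

Corollaries 3.5 and 3.6 therefore apply to generic Gaussian policy gradient problems, on any state space.

To obtain a rate without knowing the optimum, we take targets from the current value function. Following [7], the class is *closed under policy improvement* if there is a measurable map $y(\theta)$ such that $y(\theta)^\top\phi(s)$ maximizes $A_\theta(s,\cdot)$ for all $s$. Let $C$ satisfy $d_{\theta^*}\le C\mu$ for some maximizer $\theta^*$. If $|\mathcal S|=m$, then Assumption 4.1 implies closure, and one may take $C=1/\min_s\mu(s)$. Define
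$$\chi=\frac{1-\gamma}C,\qquad \Gamma(\theta)=\int\max_xA_\theta(s,x)\,\mu(\mathrm ds).$$

**Theorem 4.3.** *Let Assumption 4.1 hold, let $J/L$ satisfy Assumption 3.1, and let the class be closed under policy improvement. Fix $\epsilon\in(0,1/2)$ and $\eta=\min\{1/4,\chi\epsilon/(8L)\}$. Start from a random $\theta_0\in\Omega$ with density at most $\beta$, and repeat:*

1. *Reach a ready point $\theta$, and stop if $\Gamma(\theta)\le\chi\epsilon$.*
2. *Aim at a uniformly random point within distance $\eta$ of $y(\theta)$.*

*Every update is improving. With probability at least $1-\delta$, the rule stops with $J(\theta)\ge J^*-\epsilon$ after*
$$\tilde O\!\left(\frac{C\,m^2D^2}{(1-\gamma)\,\nu^6}\,\log^2\frac1\epsilon\right)$$
*updates, where $\tilde O$ hides factors polylogarithmic in $L,D,1/\nu,1/\chi,\beta$ and $1/\delta$.*

The theorem covers problems with many suboptimal local maxima. For example, $\gamma=0$, indicator features and two separated reward peaks in each state give $2^m$ strict local maxima.

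## 5 Approximate Framework

We now estimate the gradient by REINFORCE [19]. An episode ends after each step with probability $1-\gamma$. If its last step is $t$, it yields the unbiased estimate
$$G=\Big(\sum_{l=0}^t(\mathcal R(s_l,a_l)-b)\Big)\sum_{l=0}^t\nabla_\theta\log\pi_\theta(a_l|s_l),\qquad b=1+R+\frac{R^2}{2c}.$$
An update is now $\theta\mapsto\theta+\alpha\hat g$, where $\hat g$ is the average of a fresh batch of such estimates. As in [1], $\alpha\ge0$ is chosen after seeing $\hat g$ and may be zero.

Only Assumption 4.1 is used in this section. Fix any $\theta_0$, set $J_0=J(\theta_0)-1$, and take $D\ge1$ and $L$ from Lemma 4.1, so that $\Omega\subseteq B_D$. Here "polynomial" includes dependence on the model constants and on $\|\theta_0\|$. In particular, $D$ and $L$ are polynomial.

Sampling noise takes over the role of condition (c).

**Lemma 5.1.** *There is $p\in(0,1]$, with $1/p$ polynomial, such that $\mathbb P(u^\top G>p\|G\|)\ge p$ for every $\theta\in B_D$ and every unit vector $u$ with $u^\top\nabla J(\theta)\ge-p$.*

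To make the gradient point at $y$, we move *away* from $y$. Indeed, for $\Psi(\theta)=J(\theta)+\frac\tau2\|\theta-y\|^2$,
$$\theta+\nabla J(\theta)/\tau=y+\nabla\Psi(\theta)/\tau .$$
One update therefore takes any stationary point of $\Psi$ to $y$. Lemma 5.1 lets us climb $\Psi$ by choosing step sizes.

**Lemma 5.2.** *Let $y\in B_D$, let $\eta,\delta\in(0,1)$, and put $\tau=\min\{\eta,p\}/(5D^2)$. Start from any point with $J\ge J_0+\eta$. There is a step– and batch–size rule, using a number of on–policy episodes polynomial in $1/\eta$ and $1/\delta$, such that with probability at least $1-\delta$:*

- *it reaches a point $\theta$ and a batch estimate $\hat g$ at $\theta$ with $\|\theta+\hat g/\tau-y\|\le\eta$;*
- *$J$ never falls more than $\eta$ below an earlier value.*

With finitely many states, no value function is needed to choose the targets. It is enough to test each long step before accepting it, as a line search does.

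**Theorem 5.3.** *Let $|\mathcal S|=m$ and $\epsilon,\zeta,\delta\in(0,1)$. There is a step– and batch–size rule for REINFORCE that is given only the features and the model constants of the MDP and has the following property. For every MDP satisfying Assumption 4.1 and every $\theta_0$, with probability at least $1-\delta$,*
$$J(\theta_{\rm final})\ge J^*-\epsilon\qquad\text{and}\qquad J(\theta_{t'})\ge J(\theta_t)-\zeta\quad\text{for all }t<t'.$$
*The number of episodes is polynomial in $1/\epsilon$, $1/\zeta$ and $1/\delta$. Each episode starts from $\mu$ and follows either an iterate or a trial point $\theta+\alpha\hat g$.*

## 6 Examples and Discussion

**Maximizing the gain can prevent optimality.** The rule of [1] is a surrogate for exact line search, but even line search over the whole ray can be trapped. Take two states, $\gamma=0$ and indicator features, so that $J=f_1(\theta_1)+f_2(\theta_2)$. Let $f_2$ be a concave parabola, and let $f_1$ have two nondegenerate peaks of slightly different heights. A generic curvature of $f_2$ gives condition (c).

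For $J_0$ just below the lower peak, $\Omega$ has two small components, and every line meeting both makes an angle below $\pi/8$ with the first axis. On a nonempty open subset of the lower component, the gradient line makes an angle in $(\pi/8,3\pi/8)$ with that axis. Exact line search makes consecutive gradients orthogonal, so this remains true at all later iterates. The method never leaves the lower component, whereas Corollary 3.5 applies from almost all of the same points.

**Neither (a) nor the simplicity in (c) can be dropped.** For $m\ge2$, let $J$ be $-\|\theta\|^2$ plus a tall smooth bump supported in a small ball away from the origin. If the line through $0$ and $\theta_0$ misses the bump, no step sizes leave that line. For $m=1$, if $J'>0$ on $[\theta_0,\infty)$, no maximizer to the left of $\theta_0$ is reachable.

**Limitations.** These theorems describe the power of the step size. We do not propose the rules as practical algorithms.

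- Sections 3 and 4 use exact derivatives and exact arithmetic, and the bounds count updates.
- Theorem 4.2 gives no lower bound on $\nu$, which may be very small.
- Theorem 5.3 has neither of these restrictions, but it tolerates a loss $\zeta$, and it evaluates trial policies that may be poor.

It remains open whether a bound like (4) can hold with only logarithmic dependence on $1/\nu$.

---

# Supplementary Material

## A Step–Size Control Formulation

At a global maximizer, condition (c) places $m+1$ numbers that are $\nu$ apart in $[-1,1]$. Hence $m\le\kappa$. We also use the following without further mention:
$$\kappa\ge2,\qquad K\ge4^8D\kappa^8(4\kappa)^{2m},\qquad \omega_n\le\eta K^{-4m-2}\le \eta K^{-6},\qquad \rho_n^{5/4}\le\rho_{n+1}\le\rho_n^{9/8}.$$
The total gain available in $\Omega$ is at most $2D$.

**Proof of Lemma 3.1.** We have $\|\bar\theta-\theta\|\le\sqrt m\rho\le\nu/4$. By Weyl's inequality, the eigenvalues of $H$ are at least $1/\kappa$ from each other and from zero. They lie in $[-1,1]$.

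For a step of index $j$ we have $0<\alpha\le2\kappa$. The diagonal entries of $I-\alpha H$ are $f_i=1-\lambda_i/\lambda_j+\xi\lambda_i/\lambda_j$, so
$$f_j=\xi,\qquad \frac1{2\kappa}\le|f_i|\le2\kappa\quad(i\ne j),\qquad 0<f_i<1\quad(j<i\le k).\tag{5}$$

On $\mathcal B$ we have $\|\nabla^2J+H\|\le K\rho$. A step inside $\mathcal B$ multiplies the gradient by $I+\alpha\bar H$, where $\bar H$ is the average Hessian along the step. This matrix is within $2\kappa K\rho$ of $I-\alpha H$ and has norm at most $4\kappa$.

By induction on the steps, all gradients have norm at most $(4\kappa)^m\rho$, and the path stays within $\sqrt m\rho+2m\kappa(4\kappa)^m\rho\le K\rho$ of $\bar\theta$.

Consider two products of at most $m$ matrices of norm at most $4\kappa$, whose corresponding factors differ by at most $2\kappa K\rho$. By telescoping, they differ by at most
$$m(4\kappa)^mK\rho.\tag{6}$$
This gives the prediction error $K^2\rho^2$.

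Finally, Taylor's formula bounds the gain below by
$$\alpha\sum_ig_i^2\Big(1-\frac\alpha2(\lambda_i+K\rho)\Big).$$
The bracket is at least $1-\frac{1+\omega}2-\kappa K\rho\ge\frac14$ for $i\ge j$, and at least $-\kappa$ for $i<j$. This proves (2). ∎

In particular, a spectral step of index $j$ is improving whenever
$$|g_j|>2\kappa\|g_{<j}\|.\tag{7}$$

**Proof of Lemma 3.2.** Let $a_j=(8\kappa)^j\omega\rho$. By (5), the stages before $j$ do not increase $|h_j|$. Hence $|h_j|\le\rho$ at stage $j$, and that stage is skipped if initially $|g_j|\le\omega\rho$. A point that is not ready has either such a component or $k<m$. There are therefore at most $m-1$ updates.

We claim that $\|h_{\le j}\|\le a_j$ after stage $j$. By induction, this norm is at most $(1+6\kappa)a_{j-1}$ if the stage is skipped, and at most $2\kappa a_{j-1}+\omega\rho$ otherwise. Both are at most $a_j$.

When stage $j$ makes an update, $\|g-h\|\le K^2\rho^2\le a_{j-1}$. Thus $|g_j|>4\kappa a_{j-1}$ and $\|g_{<j}\|\le2a_{j-1}$, so (7) holds. After the sweep,
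$$\|g_{\le k}\|\le2a_m\le\rho_{n+1}/(4\kappa).$$

If an escape follows, the vector $u=g/\|g\|$ has $\|u_{\le k}\|\le1/(4\kappa)$. Therefore
$$-u^\top Hu\ge\frac1\kappa\Big(1-\frac1{16\kappa^2}\Big)-\frac1{16\kappa^2}\ge\frac7{8\kappa}.$$
The escape segment stays within $3/(8\kappa)$ of $\bar\theta$, so $u^\top\nabla^2J\,u\ge1/(2\kappa)$ along it. Its initial slope is positive and its length exceeds $1/(8\kappa)$. The gain is at least $1/(256\kappa^3)$. ∎

**Proof of Lemma 3.3.** Define
$$P_i(\xi)=\prod_{j\ne i}\big(1-(1-\xi_j)\lambda_i/\lambda_j\big),\qquad \Lambda=\mathrm{diag}\big(g_iP_i(0)\big),$$
so that $\xi=\tau\Lambda^{-1}(y-\theta)$. Readiness gives $\|\Lambda^{-1}\|\le\kappa^m/(\omega\rho)$. Since $\|y-\theta\|\le3D$, we get $\|\xi\|\le K\omega^2\le\omega$. The first $m$ updates are thus spectral steps, and they stay within $2K\rho\le\eta$ of $\theta$. Denote the iterates and their gradients by $\theta^j$ and $g^j$.

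*Improvement.* Before step $j$, each predicted component $i<j$ contains the factor $\xi_i$. By (5) and Lemma 3.1,
$$\|g^{j-1}_{<j}\|\le(2\kappa)^m\|\xi\|\rho+K^2\rho^2\le2K^2\omega^2\rho,$$
$$|g^{j-1}_j|\ge(2\kappa)^{-m}\omega\rho-K^2\rho^2\ge\omega\rho/K.$$
Since $4\kappa K^3\omega<1$, condition (7) holds.

*The landing map.* The predicted final gradient has components $h_i(\xi)=g_i\xi_iP_i(\xi)$. We have $|\partial_jP_i|\le(2\kappa)^m$, so each entry of $\partial_\xi h-\Lambda$ is at most $m(2\kappa)^m\|\xi\|\rho$ in absolute value. Hence
$$\|\partial_\xi h-\Lambda\|\le K^2\omega^2\rho .$$

For the true iterates, with later factors on the left,
$$\partial_{\xi_j}\theta^m=-\frac1{\lambda_j}\prod_{l>j}\big(I+\alpha_l\nabla^2J(\theta^{l-1})\big)\,g^{j-1},\qquad \partial_{\xi_j}g^m=\nabla^2J(\theta^m)\,\partial_{\xi_j}\theta^m .$$
In particular, $\|\partial_\xi\theta^m\|\le K\rho$.

Expand $g^{j-1}$ as in the proof of Lemma 3.1. Then $\partial_{\xi_j}g^m$ is a product of $m$ matrices applied to $g/\lambda_j$. Replacing every Hessian by $-H$ turns it into $\partial_{\xi_j}h$. By (6),
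$$\|\partial_\xi g^m-\partial_\xi h\|\le\sqrt m\,\kappa\rho\cdot m(4\kappa)^mK\rho\le K^2\rho^2 .$$

Since $F=\theta^m+g^m/\tau$, its derivative is $F'=(\tau\partial_\xi\theta^m+\partial_\xi g^m)\Lambda^{-1}$. Therefore
$$\|F'-I\|\le\big(K\tau\rho+K^2\rho^2+K^2\omega^2\rho\big)\frac K{\omega\rho}\le3K^3\omega\le\eta .$$
For $y=\theta$ we have $\xi=0$ and $h=0$, so
$$\|F(\theta)-\theta\|\le2K\rho+K^2\rho^2/\tau\le2K^2\omega.$$
It follows that $\|F(y)-y\|\le2K^2\omega+9DK^3\omega\le K^4\omega\le\eta$ on $B_{D+1}$.

For $x\in B_{D+1/2}$, the map $y\mapsto x-(F(y)-y)$ is a contraction of $B_{D+1}$ into itself. Its fixed point satisfies $F(y)=x$. ∎

**Proof of Theorem 3.4.** A safe step gains at least $\frac38\|g\|^2$. By Lemma 3.2 the other updates also improve, so all iterates lie in $\Omega$.

Call a *visit* the part of the run from an entry at level 0 to the next escape or stop. By Lemma 3.2 there are at most $N=\lfloor512D\kappa^3\rfloor+1$ visits.

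*Step 1: the set of small gradients.* Let $Z(\rho)=\{\theta\in\Omega:\|\nabla J(\theta)\|\le\rho\}$. If $x\in Z(\nu)$ and $\|x'-x\|\le\nu$, conditions (b) and (c) give
$$\|\nabla J(x')-\nabla J(x)\|\ge\nu\|x'-x\|-\tfrac12\|x'-x\|^2\ge\|x'-x\|/\kappa.\tag{8}$$
Cover $B_D$ by at most $(3\kappa D)^m$ balls of radius $\nu/2$. For $\rho\le\nu$, the part of $Z(\rho)$ in each ball has diameter at most $2\kappa\rho$, by (8). It meets at most $(3\kappa)^m$ rounding cells of the lattice $\rho\mathbb Z^m$. Hence
$$Z(\rho)\text{ meets at most }K\text{ cells},\qquad \mathrm{vol}\,Z(\rho)\le K\rho^m.\tag{9}$$

*Step 2: the number of safe steps.* At most $O(D\kappa^4)$ safe steps have $\|g\|>\nu':=\nu^2/16$. The remaining ones form $O(D\kappa^4)$ blocks of consecutive steps with $\rho_0<\|g\|\le\nu'$.

The starting points of the steps in a block lie within $\nu/4$ of the first. Indeed, if one of them does, the next lies within $\nu$ of the first, and (8) then puts it within $2\kappa\nu'=\nu/4$.

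In this step, let $g_t$ denote the gradient at time $t$. For times $u<v$ in a block, (8) gives $\|\theta_v-\theta_u\|\le\kappa(\|g_u\|+\|g_v\|)$. By Taylor's formula,
$$\frac38\sum_{u<t<v}\|g_t\|^2\le J(\theta_v)-J(\theta_u)\le2\kappa^2\big(\|g_u\|^2+\|g_v\|^2\big).$$
Let $S_i$ be the sum of $\|g_t\|^2$ over the $2i+1$ times centered at the middle of the block. The last inequality gives $S_i\ge(1+\frac1{6\kappa^2})S_{i-1}$. Since $S_0\ge\rho_0^2$ and $S_i\le6D$, the block has length $O(\kappa^2\log(1/\rho_0))$. The total number of safe steps is thus at most a deterministic integer
$$T=O\big(D\kappa^6\log(1/\rho_0)\big),\qquad T\ge1.$$

*Step 3: the effect of updates on densities.* We use two elementary facts.

- If a $C^1$ map $\Phi$ on a convex set satisfies $\|M^{-1}\Phi'-I\|\le\frac12$ for a fixed invertible $M$, then $\Phi$ is injective and $|\det\Phi'|\ge2^{-m}|\det M|$.
- If a map agrees, on each of $P$ measurable pieces, with an injective $C^1$ map of absolute Jacobian at least $q$, then it multiplies an upper bound on a density by at most $P/q$.

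For a safe step take $M=I$ on $B_{D+1}$. A phase of at most $T$ safe steps then multiplies the density bound by at most $\sum_{t\le T}2^{mt}\le e^{2mT}$.

For an update in a sweep take $M=I-\alpha H$ on $\mathcal B$. By (5), $\|M^{-1}\|=1/\omega$, while $\|\Phi'-M\|\le2\kappa K\rho\le\omega/2$. The absolute Jacobian is therefore at least $\omega/K$.

The step sizes of a sweep are determined by the rounding cell and the set of stages used. By (9), there are at most $K2^m\le K^2$ possibilities. A sweep has at most $m-1$ updates, so at level $l$ it multiplies the density bound by at most
$$K^{m+1}\omega_l^{1-m}=K^{2m+1}\omega_l\,(\rho_l/\rho_{l+1})^m\le\rho_l^{1/8}(\rho_l/\rho_{l+1})^m.\tag{10}$$

For an escape from level $l$ take $M=-\alpha H$ on $\mathcal B$. Here $\alpha\ge1/(8\kappa K\rho_l)$, so $\|M^{-1}\Phi'-I\|\le\kappa/\alpha+\kappa K\rho_l\le\frac12$. The absolute Jacobian is at least $(\alpha/(2\kappa))^m\ge1$. There are at most $K$ balls and at most $1/\rho_{l+1}$ values of $\alpha$. The factor is thus at most $\rho_{l+1}^{-2}$.

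*Step 4: one visit.* Suppose the law of the entry point, restricted to some event, has density at most $e^b$. By (9) and (10), the probability of this event together with reaching level $n\ge1$ is at most
$$e^b\,K\rho_n^m\,(\rho_0/\rho_n)^m\prod_{l<n}\rho_l^{1/8}\le e^b\rho_{n-1}^{1/8}\le e^b\rho_n^{1/10}.\tag{11}$$
If instead the visit ends by an escape without reaching level $n$, the density after the escape is at most
$$e^b\sum_{l=1}^n\rho_l^{-m-2}\le e^b\rho_n^{-4m}.\tag{12}$$

*Step 5: all visits.* Put
$$b_1=\log\frac{\beta N}{\delta\rho_0}+2mT,\qquad b_i=(102m)^{i-1}b_1.$$
Let $n_i\ge1$ be the least $n$ with $\log(1/\rho_n)\ge20b_i$. Then $\log(1/\rho_{n_i})\le25b_i$ and $n_i=O(\log b_i)$.

We claim that, on the event that no visit $j<i$ reached level $n_j$, the entry point of visit $i$ has density at most $e^{b_i}$. Step 3 proves this for $i=1$. If it holds for $i$, then Step 3 and (12) bound the next log–density by
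$$b_i+100mb_i+2mT\le b_{i+1}.$$

By (11), visit $i$ is the first to reach its level $n_i$ with probability at most $e^{-b_i}\le\delta/N$. With probability at least $1-\delta$, no visit does so. The rule then stops after at most
$$T+N+\sum_{i\le N}mn_i=T+O\big(mN^2\log(2m)+mN\log b_1\big)$$
updates. Since $\log(1/\rho_0)=O(m^2\log(\kappa D)+\log(1/\eta))$, this is (4).

If $\Omega$ has positive volume, apply the bound to its uniform distribution and let $\delta\to0$. This gives termination from almost every point. ∎

**Proof of Corollary 3.5.** Reach a ready point. By Lemma 3.3 there is a $y$ for which $F(y)$ is a global maximizer. Aim at it. The last update is improving unless the preceding iterate is already a global maximizer, in which case we stop there. ∎

**Proof of Corollary 3.6.** Condition on a ready point. The map $F$ is bi–Lipschitz, so $F(y)$ has a density. So does $\theta^m(y)$, because $F(y)$ is its image under the Lipschitz map $\mathrm{id}+\nabla J/\tau$, which sends null sets to null sets. By Theorem 3.4, every round ends almost surely.

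The rest is the usual random search argument [20]. For $\epsilon>0$, the set $E=\{J>J^*-\epsilon\}\cap B_{D+1/2}$ has positive volume. The map $F$ covers $E$ and is $\frac32$–Lipschitz, so $\mathrm{vol}\,F^{-1}(E)\ge(2/3)^m\,\mathrm{vol}\,E$. Each round thus has $F(y)\in E$ with conditional probability bounded away from zero. After such a round $J>J^*-\epsilon$, whether or not its last update is kept. ∎

## B The Gaussian Policy Model

**Proof of Lemma 4.1.** Write $a_l=\theta^\top\phi(s_l)+\sigma z_l$, with independent standard normal $z_l$. The likelihood ratio of $\pi_{\theta+w}$ to $\pi_\theta$ up to time $t$ is $\exp(w^\top X_t-\frac12w^\top Y_tw)$, where
$$X_t=\frac1\sigma\sum_{l\le t}z_l\phi(s_l),\qquad Y_t=\frac1{\sigma^2}\sum_{l\le t}\phi(s_l)\phi(s_l)^\top .$$
We have $\|X_t\|\le(M_\phi/\sigma)\sum_{l\le t}|z_l|$ and $\|Y_t\|\le(t+1)M_\phi^2/\sigma^2$. The reward grows at most quadratically in $z_t$. We may therefore differentiate under the expectation.

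The $k$–th derivative of $\mathbb E_\theta\mathcal R(s_t,a_t)$ is the expectation of the reward times a polynomial of degree at most $k$ in $(X_t,Y_t)$. For fixed $k$, it is bounded on $B_{D+1}$ by $(t+1)^k$ times a polynomial in $D$ and the model constants. Summing with weights $\gamma^t$ proves smoothness and the derivative bounds.

For the last claim, use $\mathcal R(s,a)\le R+R^2/(2c)-ca^2/2$. Drop the negative term for $t\ge1$, and note that $\mathbb E a_0^2\ge\lambda_\phi\|\theta\|^2$. ∎

**Proof of Theorem 4.2.** The map $(\theta,v,U)\mapsto\nabla_\theta J$ is smooth, and it is affine in $(v,U)$. Fix $\theta$ and vary $(v,U)$ in the direction $(w,-w\theta^\top)$. This adds the reward $(w^\top\phi)(a-\theta^\top\phi)$. The return of this reward under $\pi_{\theta'}$ is
$$w^\top\Sigma(\theta')(\theta'-\theta),\qquad \Sigma(\theta')=\sum_t\gamma^t\,\mathbb E_{\theta'}\big[\phi(s_t)\phi(s_t)^\top\big]\succeq\lambda_\phi I .$$
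Its gradient at $\theta'=\theta$ is $\Sigma(\theta)w$. The map is therefore a submersion.

The parametric transversality theorem [21] says that a regular value of a smooth family of maps is a regular value of almost every member. Hence, for almost every $(v,U)$, all critical points of $J$ are nondegenerate. In particular, there are countably many of them.

With features $W^\top\phi$, the Hessian $M$ at a critical point becomes $W^\top MW$. The discriminant of its characteristic polynomial is a polynomial in $W$. It is not identically zero, since a nonsingular symmetric matrix is congruent to a diagonal matrix with distinct entries. For almost every $W$, all critical Hessians thus have simple nonzero eigenvalues.

Lemma 4.1 gives $D$ and $L$. If (c) failed for every $\nu$, compactness of $\Omega$ would give a critical point with a zero or repeated eigenvalue. ∎

**Proof of Theorem 4.3.** The function $\max_xA_\theta(s,x)$ is nonnegative. Applying (1) with $\theta'=y(\theta)$ and with $\theta'=\theta^*$ gives
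$$J^*-J(\theta)\ \ge\ J(y(\theta))-J(\theta)\ \ge\ \Gamma(\theta)\ \ge\ \chi\,(J^*-J(\theta)).\tag{13}$$
In particular $y(\theta)\in\Omega$, and the stopping test implies $\epsilon$–optimality.

Suppose the rule does not stop, so that $L\eta<\Gamma(\theta)/8$. By Lemma 3.3, the landing point is within $2\eta$ of $y(\theta)$. Its performance is at least $J(\theta)+\frac34\Gamma(\theta)$. The preceding iterate is within $\eta$ of $\theta$, so its performance is at most $J(\theta)+\frac18\Gamma(\theta)$. The last update is therefore improving.

By (13), each round multiplies $J^*-J$ by at most $1-\frac34\chi$. This gap starts at no more than $2LD$, and the rule stops once it is below $\chi\epsilon$. There are thus $O(\chi^{-1}\log(2+LD/(\chi\epsilon)))$ rounds.

Since $F^{-1}$ is 2–Lipschitz, each landing point has conditional density at most $2^m/\mathrm{vol}\,B_\eta\le(\sqrt m/\eta)^m$. Apply Theorem 3.4 to each round and take a union bound. ∎

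## C Approximate Framework

**Proof of Lemma 5.1.** The first factor of $G$ is at most $-1$. The second is the martingale $X_t$ of Lemma 4.1, stopped at an independent time. For $Z=u^\top G$, this gives
$$\mathbb EZ^2\ge\mathbb E(u^\top X_0)^2\ge\lambda_\phi/\sigma^2.$$
Gaussian and geometric moment bounds give $\mathbb E\|G\|^4\le M^4$ on $B_D$, with $M$ polynomial. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\lambda_\phi^{3/2}}{\sigma^3M^2}=:8q .$$
Take $p=\min\{1,q,q^2/(2M^2)\}$. Then $\mathbb EZ^+=\frac12(\mathbb E|Z|+\mathbb EZ)\ge3q$.

By Cauchy–Schwarz, $\mathbb EZ^+\le q+M\,\mathbb P(Z\ge q)^{1/2}$, so $\mathbb P(Z\ge q)\ge4q^2/M^2$. By Markov's inequality, $\mathbb P(\|G\|>M^2/q)\le q^2/M^2$. With probability at least $p$ we thus have $Z\ge q$ and $\|G\|\le M^2/q$. These imply $Z>p\|G\|$. ∎

**Proof of Lemma 5.2.** Put $e=p\tau\eta/4$. Repeat the following.

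1. Take a batch large enough that $\|\hat g-\nabla J(\theta)\|\le e$ with high probability, and set $w=\hat g+\tau(\theta-y)$.
2. If $\|w\|\le\tau\eta$, stop. Then $\theta+\hat g/\tau=y+w/\tau$ is within $\eta$ of $y$.
3. Otherwise give this batch step size zero and set $u=w/\|w\|$. Draw batches of size one, with step size zero, until $u^\top G>p\|G\|$. For that estimate use $\alpha=e/(L\|G\|)$.

Assume that all large batches are accurate and that $\theta\in\Omega$. In step 3,
$$u^\top\nabla J(\theta)\ge\|w\|-2\tau D-e\ge-p.$$
By Lemma 5.1, each draw succeeds with probability at least $p$.

Since $\|w-\nabla\Psi\|\le e$, the slope of $\Psi$ in the accepted direction is at least $p\tau\eta-e=3e$. The step has length $e/L\le1$, and $\|\nabla^2\Psi\|\le2L$ on $B_{D+1}$. So $\Psi$ increases by at least $2e^2/L$.

On $B_{D+1}$ we have $0\le\Psi-J\le\frac\tau2(2D+1)^2\le\eta$. Hence $J$ never falls more than $\eta$ below an earlier value, and the new point is again in $\Omega$.

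The oscillation of $\Psi$ on $\Omega$ is at most $2LD+1$. The loop therefore runs at most $n=1+\lceil L(2LD+1)/(2e^2)\rceil$ times.

With $M$ as in the previous proof, batches of size $\lceil2nM^2/(\delta e^2)\rceil$ are all accurate with probability at least $1-\delta/2$, by Chebyshev's inequality. Allowing $\lceil p^{-1}\log(2n/\delta)\rceil$ draws in each step 3 adds at most $\delta/2$ to the failure probability. ∎

**Proof of Theorem 5.3.** The $m$ feature vectors form a basis. Let $u_s$ be a unit vector orthogonal to $\phi(s')$ for all $s'\ne s$. Moving along $u_s$ changes only the mean in state $s$. Also $\lambda_\phi\le\mu(s)(u_s^\top\phi(s))^2$, so $\mu(s)\ge\lambda_\phi/M_\phi^2$. Put
$$\Delta=\frac{\lambda_\phi(1-\gamma)\epsilon}{2M_\phi^2}.$$

Suppose $\theta\in\Omega$ and $J^*-J(\theta)>\epsilon/2$. By (1), some state $s$ has $\max_xA_\theta(s,x)\ge(1-\gamma)\epsilon/2$. By (1) again, some point of the line $\theta+\mathbb Ru_s$ has performance at least $J(\theta)+\Delta$. That point lies in $\Omega\subseteq B_D$.

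A round starting at $\theta$ first fixes a $\Delta/(4L)$–net of the $m$ chords $(\theta+\mathbb Ru_s)\cap B_D$. The net has at most $n_1=m(\lceil8LD/\Delta\rceil+1)$ points. We run $n_2=\lceil8LD/\Delta\rceil+1$ rounds, with
$$\eta=\frac{\min\{\zeta,\Delta/8\}}{Ln_1n_2}.$$

For each point $y$ of the net in turn, apply Lemma 5.2 from the current iterate. Estimate the gain of the resulting step of size $1/\tau$ to accuracy $\Delta/8$, using episodes of the current and trial policies. Take the step if the estimate exceeds $\Delta/8$, and use step size zero otherwise.

The total reward of an episode is an unbiased estimate of $J$, with polynomial variance on $B_{D+1}$. Polynomially many episodes thus make each call of Lemma 5.2, and each estimate, fail with probability at most $\delta/(2n_1n_2)$. Assume that none fails.

Accepted long steps then improve $J$, and rejected ones would have gained at most $\Delta/4$. The loss between any two times is at most $n_1n_2\eta\le\min\{\zeta,\Delta/8\}$. This proves the second inequality of the theorem. It also maintains the hypothesis $J\ge J_0+\eta$ of Lemma 5.2.

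Consider a round that starts at $\theta$ with a gap above $\epsilon/2$. Some trial point in this round has performance at least $J(\theta)+\frac34\Delta-L\eta$. Just after that trial, the iterate has performance at least $J(\theta)+\frac38\Delta$. The round therefore gains at least $\Delta/4$.

The oscillation of $J$ on $\Omega$ is at most $2LD$, so not all $n_2$ rounds can be of this kind. Some round starts within $\epsilon/2$ of $J^*$. The final iterate is then within $\epsilon/2+\Delta/8\le\epsilon$ of $J^*$. ∎
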